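# The price of complex linearity in shallow cardioid and modReLU networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Shallow complex-valued neural networks (CVNNs) with a smooth, non-polyharmonic activation function approximate general $C^k$-functions at the same rate as real networks. We show that this agreement can fail for targets of low intrinsic dimension. Consider functions $g(Az)$, where $A:\mathbb C^n\to\mathbb R^d$ is real-linear and surjective and its kernel is not a complex subspace. Real networks with $m$ smooth, non-polynomial neurons attain the error $m^{-k/d}$ for $g\in C^k$. We prove that the worst-case error of shallow complex cardioid networks has the exact order $m^{-k/(d+1)}$. For the modReLU we obtain the same exponent up to an absolute additive constant. For analytic $g$, both activation functions give the error $\exp(-\Theta(m^{1/(d+1)}))$, while real networks attain $\exp(-cm^{1/d})$. The lower bounds allow arbitrary weights, selected in an arbitrary way, and come from explicit targets. We also show that no smooth, non-polyharmonic activation function loses more than one dimension. For $d\ge2$, the best rate attainable with a measurable, locally bounded activation function is $m^{-k/(d-1)}$.

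## 1 Introduction

A complex neuron applies a function of two real variables to a complex-affine form. Its nonlinearity is more flexible than that of a real neuron, but its linear part has to commute with multiplication by $i$. For general smooth targets, this constraint does no harm. Geuchen and Voigtlaender [6] proved that shallow CVNNs with $m$ neurons approximate $C^k$-functions on a cube in $\mathbb C^n$ with error $\mathcal O(m^{-k/(2n)})$, provided that the activation function is smooth and non-polyharmonic on some non-empty open set. This is the rate that Mhaskar [9] obtained for real networks in dimension $2n$. The two main examples in [6] are the complex cardioid and the modReLU.

Real networks have a second property. If the target depends on only $d$ linear features of the input, their rate improves to $m^{-k/d}$, because the features can be absorbed into the weights. A CVNN can absorb complex-linear features in this way, but not a feature such as $\operatorname{Re}z_1$. We ask how far the bound of [6] can be improved for such targets.

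The answer is that $2n$ can always be replaced by $d+1$, and in general by nothing smaller. For example, a real network approximates
$$z\mapsto\exp\big(iL(\operatorname{Re}z)^2\big)$$
on a square to accuracy $e^{-L}$ with $\mathcal O(L)$ neurons. A shallow cardioid network needs order $L^2$ neurons to reach a small constant accuracy. A shallow modReLU network needs order $L^2$ neurons once the accuracy is a sufficiently high fixed power of $1/L$. Table 1 collects the rates.

| Shallow network | $g\in C^k$ | $g$ analytic | Reference |
|---|---|---|---|
| real, smooth and non-polynomial | $\mathcal O(m^{-k/d})$ | $\mathcal O(e^{-cm^{1/d}})$ | [9] |
| complex, smooth and non-polyharmonic | $\mathcal O(m^{-k/(d+1)})$ | $\mathcal O(e^{-cm^{1/(d+1)}})$ | Theorem 4.1 |
| complex cardioid | $\Omega(m^{-k/(d+1)})$ | $\Omega(e^{-Cm^{1/(d+1)}})$ | Theorem 3.2 |
| modReLU | $\Omega(m^{-k/(d+1)-145})$ | $\Omega(e^{-Cm^{1/(d+1)}})$ | Theorem 3.2 |
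| complex, best locally bounded activation, $d\ge2$ | $\Theta(m^{-k/(d-1)})$ | | Theorem 4.2 |

*Table 1: Worst-case uniform errors for targets $g(Az)$ when $\ker A$ is not a complex subspace. Weights are unrestricted.*

### 1.1 Related work

**Real-valued neural networks.** Sharp worst-case bounds for sums of ridge functions go back to Maiorov [8]; see [11] for the general theory. Oskolkov [10] obtained lower bounds for individual functions by relating ridge approximation to quadrature formulas. Eldan and Shamir [4], and later Venturi et al. [13], used the fact that a shallow network multiplied by a band-limited weight has its spectrum in a union of tubes. Appendix B combines these two ideas on a bounded domain. We also add a variable in order to exploit homogeneity, a device familiar from ReLU networks [1].

**Complex-valued neural networks.** The closest work is [6] and its continuation [5]. The latter shows that $m^{-k/(2n-2)}$ is the best rate on the full smoothness class over all locally integrable activation functions, for $n\ge2$. Caragea et al. [3] study deep modReLU networks and prove lower bounds under growth conditions on the weights. The separations in [5] and [14] favor complex networks. We know of no earlier separation of approximation rates in the opposite direction for the cardioid or the modReLU.

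The lower bounds in [3, 5, 6] compare the size of the target class with the capacity of the networks. Such a comparison cannot detect the loss studied here, since our target class is approximated at the rate $m^{-k/d}$ by a linear space of dimension $m$.

## 2 Preliminaries

**Shallow complex-valued neural networks.** Let $\Omega_n=[-1,1]^n+i[-1,1]^n$. For $\phi:\mathbb C\to\mathbb C$, let $\mathcal N_m^\phi$ be the set of functions
$$\sum_{j=1}^m a_j\,\phi(\ell_j(z)),\qquad \ell_j(z)=w_j^Tz+b_j,\qquad w_j\in\mathbb C^n,\quad a_j,b_j\in\mathbb C.$$

**Activation functions.** We call $\phi$ *admissible* if, on some non-empty open set, it is smooth and no $\Delta^r\phi$ vanishes identically. Put $\operatorname{sgn}u=u/|u|$ and $\operatorname{sgn}0=0$. The cardioid and the modReLU are
$$\operatorname{card}(u)=\frac u2+\frac{u\operatorname{sgn}u}{4}+\frac{|u|}4,\qquad \sigma(u)=(|u|-1)_+\operatorname{sgn}u.$$
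Both are admissible [6]. Any other positive threshold in $\sigma$ gives the same networks, by rescaling.

**Target functions.** Fix a surjective real-linear map $A:\mathbb C^n\to\mathbb R^d$. Write $(Az)_l=\operatorname{Re}(v_l^Tz)$, and let $V$ be the real span of $v_1,\dots,v_d$. Define
$$d_A=\begin{cases}d,&V=iV,\\ d+1,&V\ne iV.\end{cases}$$
The first case occurs exactly when $\ker A$ is a complex subspace. Always $2\le d_A\le2n$.

Let $\mathcal G_A^k$ consist of the functions $g\circ A$ with $\|g\|_{C^k(\mathbb R^d;\mathbb C)}\le1$. Fix $\varrho$ with $A(\Omega_n)\subset[-\varrho,\varrho]^d$. Let $\mathcal G_A^\omega$ consist of the functions $g\circ A$ with $g$ holomorphic and bounded by $1$ on the polydisc of radius $2\varrho$ about $0$. We study
$$E_m^\phi(\mathcal G)=\sup_{h\in\mathcal G}\ \inf_{f\in\mathcal N_m^\phi}\|h-f\|_{L^\infty(\Omega_n)}.$$
Constants $c,C>0$ may depend on $n,A,k,\varrho$. They never depend on $m$, on the frequency $L$ or on the weights.

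## 3 Main results

All our lower bounds come from the functions
$$e_L(z)=\exp\big(iL|Az|^2\big).$$

**Theorem 3.1.** *There are $c,L_0>0$ such that the following holds for all $L\ge L_0$, $m\in\mathbb N$ and $f\in\mathcal N_m^\phi$.*

*(a) If $\phi=\operatorname{card}$ and $\|f-e_L\|_{L^2(\Omega_n)}\le c$, then $m\ge cL^{d_A}$.*

*(b) If $\phi=\sigma$ and $\|f-e_L\|_{L^\infty(\Omega_n)}\le cL^{-2}m^{-144}$, then $m\ge cL^{d_A}$.*

*(c) If $\phi$ is measurable and locally bounded and $\|f-e_L\|_{L^2(\Omega_n)}\le c$, then $m\ge cL^{d_A-2}$.*

*Sketch of proof.* At frequency $L$, a localized network has nearly all its Fourier energy close to $\mathcal O(m)$ complex lines. The energy of $e_L$ is spread over order $L^{d_A-2}$ lines, which gives (c).

For the cardioid, substitute $z=Z/t$ with a new complex variable $t$. Up to harmless factors, the network becomes a sum of ridge functions on $\mathbb C^{n+1}$, so the biases now count as part of the directions. The transformed target is spread over order $L^{d_A}$ lines, which gives (a).

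The modReLU is not homogeneous. We show that if a modReLU network is close enough to a smooth function, the combined effect of its kinks is small. After removing them, the preceding argument applies. The full proof is in Appendices B and C. ∎

**Theorem 3.2.** *For all $k,m\in\mathbb N$,*
$$c\,m^{-k/d_A}\le E_m^{\operatorname{card}}(\mathcal G_A^k)\le C\,m^{-k/d_A},\qquad c\,m^{-k/d_A-145}\le E_m^\sigma(\mathcal G_A^k)\le C\,m^{-k/d_A}.$$
*For $\phi\in\{\operatorname{card},\sigma\}$,*
$$\exp(-Cm^{1/d_A})\le E_m^\phi(\mathcal G_A^\omega)\le C\exp(-cm^{1/d_A}).$$

*Proof.* The upper bounds are special cases of Theorem 4.1 below. For the lower bounds, take $L=Cm^{1/d_A}$ with $C$ large. By Theorem 3.1, the uniform distance from $e_L$ to $\mathcal N_m^\phi$ is at least $c$ for the cardioid. For the modReLU it is at least $cL^{-2}m^{-144}\ge c'm^{-145}$.

After multiplying $e^{iL|x|^2}$ by a fixed cutoff, we see that $cL^{-k}e_L$ agrees on $\Omega_n$ with a member of $\mathcal G_A^k$. Also $e^{-4d\varrho^2L}e_L\in\mathcal G_A^\omega$. Since $\mathcal N_m^\phi$ is closed under scalar multiplication, the claims follow. ∎

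## 4 Optimality of the derived lower bounds

**Admissible activation functions.** The cardioid is a worst case among the activation functions considered in [6].

**Theorem 4.1.** *For every admissible $\phi$ and all $k,m\in\mathbb N$,*
$$E_m^\phi(\mathcal G_A^k)\le Cm^{-k/d_A},\qquad E_m^\phi(\mathcal G_A^\omega)\le C\exp(-cm^{1/d_A}),$$
*with constants independent of $\phi$.*

**Arbitrary activation functions.** The distinction between $V=iV$ and $V\ne iV$ persists if the activation function may be chosen freely. The case $V=\mathbb C^n$ of the next theorem is due to [5].

**Theorem 4.2.** *Suppose $d_A\ge3$. Every measurable, locally bounded $\phi$ satisfies $E_m^\phi(\mathcal G_A^k)\ge cm^{-k/(d_A-2)}$. One smooth, admissible function $\phi_*$, independent of $A$ and $k$, satisfies $E_m^{\phi_*}(\mathcal G_A^k)\le Cm^{-k/(d_A-2)}$.*

*Sketch of proof of both theorems.* A polynomial of degree $L$ in $Az$ is a sum of $\mathcal O(L^{d_A-2})$ complex ridge polynomials. Each costs $\mathcal O(L^2)$ neurons for an admissible activation function, and one neuron for the special activation function of [6]. The lower bound follows from Theorem 3.1(c). See Appendix A. ∎

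**Remark 4.3.** The loss in Theorem 3.2 is caused by complex linearity. For $\phi\in\{\operatorname{card},\sigma\}$, the function $x\mapsto\phi(x+2i)+\phi(x-2i)$ is real-valued, analytic and non-polynomial on $\mathbb R$. If the $\ell_j$ were allowed to be real-affine, [9] would therefore give the rate $m^{-k/d}$ with these same activation functions.

**Remark 4.4.** The constant $145$ cannot be replaced by $0$. Indeed, $\sigma(1+hu)/h\to(\operatorname{Re}u)_+$ locally uniformly as $h\downarrow0$. For $d=1$ and $k\le2$, piecewise linear interpolation thus gives $E_m^\sigma(\mathcal G_A^k)\le Cm^{-k}$.

## 5 Limitations

We do not determine the exact exponent for the modReLU at finite smoothness, and we have not tried to minimize the constant $145$. When $V\neq iV$, our modReLU bound separates complex from real networks for analytic targets and for $k>145\,d(d+1)$. It is proved only in the uniform norm.

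Some admissible activation functions incur no loss. For instance, $\tanh(\operatorname{Re}u)$ reproduces real networks. We do not classify the activation functions for which the loss occurs. All results concern one hidden layer and a fixed map $A$.

## 6 Conclusion

For functions of $d$ real features, the dimension $2n$ in the bound of [6] can be lowered to $d_A$, and the cardioid shows that it cannot be lowered further. Unless the features span a complex subspace, this is one dimension more than real networks require. The modReLU loses the same dimension on analytic targets. Neither large weights nor discontinuous weight selection removes the loss.

## A Postponed proofs for Section 4

We use two results from [6].

- If $\phi$ is admissible, every polynomial in $u,\bar u$ of degree at most $L$ in each is a uniform limit on $\Omega_1$ of networks with $(4L+1)^2$ neurons [6, Theorem 3.1].
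- There is a smooth, admissible $\phi_*$ whose translates are dense in $C(\Omega_1)$ [6, proof of Theorem 4.2].

The next lemma adapts a standard spanning argument [5, 11].

**Lemma A.1.** *For $L\in\mathbb N$ there is a set $S\subset V$ of at most $CL^{d_A-2}$ vectors, each satisfying $w^T\Omega_n\subset\Omega_1$, with the following property. Every polynomial $P$ on $\mathbb R^d$ of degree at most $L$ has a representation*
$$P(Az)=\sum_{w\in S}P_w(w^Tz),$$
*where $P_w$ is a polynomial in $u,\bar u$ of degree at most $L$ in each.*

*Proof.* Let $H_{p,q}$ be the space of restrictions to $V$ of polynomials that are homogeneous of degree $p$ in $w$ and $q$ in $\bar w$. In general $\dim H_{L,L}\le\binom{2L+d-1}{d-1}$. If $V=iV$, the dimension is $\binom{L+d/2-1}{L}^2$. In both cases it is at most $CL^{d_A-2}$.

Choose a set $S$ of $\dim H_{L,L}$ points on which no nonzero member of $H_{L,L}$ vanishes identically. By homogeneity, we may take these points small. The same uniqueness property holds for $H_{p,q}$ with $p,q\le L$: multiply by $\lambda^{L-p}\bar\lambda^{L-q}$, where $\lambda$ is a complex-linear form that is not identically zero on $V$.

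Applying a linear functional in $z$ to $(w^Tz)^p(\overline{w^Tz})^q$ gives a member of $H_{p,q}$. By duality, these functions with $w\in S$ span those with $w\in V$. Finally, $P\circ A$ is a linear combination of powers $(\operatorname{Re}w^Tz)^l$ with $w\in V$ and $l\le L$. ∎

*Proof of Theorems 4.1 and 4.2.* On $[-\varrho,\varrho]^d$, polynomials of degree $L$ approximate $g$ with error $CL^{-k}$ in the $C^k$ case, by Jackson's theorem. In the analytic case, Taylor expansion gives the error $Ce^{-cL}$.

By Lemma A.1 and the two quoted results, $P\circ A$ is a uniform limit of networks with $CL^{d_A}$ neurons for admissible $\phi$, and with $CL^{d_A-2}$ neurons for $\phi_*$. Choosing the largest possible $L$ gives the upper bounds. For small $m$, use the zero network.

The lower bound in Theorem 4.2 follows from Theorem 3.1(c), applied with $L=Cm^{1/(d_A-2)}$ and the target $cL^{-k}e_L$. ∎

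## B Postponed proofs for the cardioid and for arbitrary activation functions

### B.1 Fourier transforms of ridge sums

We use the unitary Fourier transform on $\mathbb C^N$, $N\ge2$, with kernel $e^{-i\operatorname{Re}(\xi^TZ)}$. A *line* is a one-dimensional complex subspace, and an *$R$-tube* is its closed $R$-neighborhood.

Let $\mathcal R_m$ consist of the sums of $m$ terms $p(Z)g(\theta^TZ)$. Here $|\theta|=1$, $g$ is measurable and locally bounded, and $p$ is a polynomial of degree at most one in $Z,\bar Z$.

**Lemma B.1.** *Let $\theta_1,\dots,\theta_m$ be unit vectors and $D\in\mathbb N$. There is a real polynomial $K$ with $K(\lambda\xi)=|\lambda|^{4D}K(\xi)$ for $\lambda\in\mathbb C$, with $0\le K\le1$ on the unit sphere, and with $K(\theta_j)=1$ for all $j$. Moreover, all unit vectors with $K>1/2$ lie within distance $1/D$ of a family of at most $C_Nm$ lines.*

*Proof.* Consider the polynomials that are homogeneous of degree $D$ in each of $\xi$ and $\bar\xi$, with the inner product given by the normalized measure on the sphere. This space has dimension $h=\binom{D+N-1}{N-1}^2\ge cD^{2N-2}$. By unitary invariance, its reproducing kernels at unit vectors satisfy $\|k_\xi\|^2=h$.

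Let $(u_l)$ be an orthonormal basis of the span of the $k_{\theta_j}$, and put $K=h^{-1}\sum_l|u_l|^2$. On the sphere, $K(\xi)$ is the squared norm of the projection of $k_\xi/\sqrt h$ onto this span. This proves the first assertions. Also $\int K\le m/h$.

Give the space of lines the metric $\operatorname{dist}(\xi,\mathbb C\xi')$, where $\xi,\xi'$ are unit representatives. A ball of radius $r\le1$ has measure $r^{2N-2}$. Bernstein's inequality on great circles shows that $K$ is $7D$-Lipschitz in this metric. Thus $K>1/4$ on the ball of radius $r=1/(28D)$ around any point where $K>1/2$. A maximal $2r$-separated set of such points has at most $4m/(hr^{2N-2})\le C_Nm$ elements, and provides the lines. ∎

**Proposition B.2.** *Let $B\subset\mathbb C^N$ be bounded and open, $\chi\in C_c^\infty(B)$ and $\varepsilon>0$. There is $R\ge1$ with the following property. For every $m$, every $F\in\mathcal R_m$ and every $L\ge R$, there is a union $U$ of at most $C_Nm$ $R$-tubes such that*
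$$\|\widehat{\chi F}\|_{L^2(\{L\le|\xi|\le2L\}\setminus U)}\le\varepsilon\|F\|_{L^2(B)}.$$

*Proof.* Let $\rho=\frac13\operatorname{dist}(\operatorname{supp}\chi,\partial B)$. Choose an integer $a\geq1$, and then $R_0\ge\max(1,64a/\rho)$, such that
$$(3/4)^a\|\hat\chi\|_1+\|\hat\chi\|_{L^1(|\xi|>R_0)}\le\varepsilon.$$
Put $R=8R_0$, $D=\lceil L/R_0\rceil$ and $\tau=4/L$. Apply Lemma B.1 to the directions of $F$, and let $U$ be the union of the $R$-tubes around the resulting lines. Define
$$u(\xi)=1-\Big(\frac{\sin\tau|\xi|}{\tau|\xi|}\Big)^2,\qquad H=\sum_{j=2D}^{4D}\binom{4D}{j}u^j(1-u)^{4D-j},$$
$$\mu_0=H\cdot\big(1-|\xi|^{-4D}K\big),\qquad\mu=1-(1-\mu_0)^a.$$
All four functions take values in $[0,1]$.

Since $u/|\xi|^2$ is entire in the $2N$ real coordinates, so is $\mu$. Its exponential type is at most $8D\tau a\le64a/R_0\le\rho$. By the Paley–Wiener–Schwartz theorem, the Fourier multiplier $T$ with symbol $\mu$ enlarges supports by at most $\rho$.

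The function $\mu$ vanishes on each line $\mathbb C\theta_j$. So does its gradient, because $\mu\ge0$. Let $\varphi\in C_c^\infty$ and let $p$ have degree at most one. Then the Fourier transform of $\bar p\,T\varphi$ vanishes on $\mathbb C\theta_j$, so $\bar p\,T\varphi$ has integral zero over every hyperplane $\theta_j^TZ=\text{const}$. Hence $\int F\,\overline{T\varphi}=0$.

For $F_0=\mathbf 1_BF$, it follows that $TF_0=0$ near $\operatorname{supp}\chi$. Therefore
$$\widehat{\chi F}=(2\pi)^{-N}\,\hat\chi*\big((1-\mu)\widehat{F_0}\big).\tag{B.1}$$

Let $L\le|\xi|\le2L$, $\xi\notin U$ and $|\xi'-\xi|\le R_0$. Then $\tau|\xi'|\ge2$, so $u(\xi')\ge3/4$ and the binomial tail $H(\xi')$ is at least $1/2$. The unit vector $\xi'/|\xi'|$ has distance more than $7R_0/(3L)>1/D$ from the chosen lines, so $K\le1/2$ there. Thus $1-\mu(\xi')\le(3/4)^a$. Splitting $\hat\chi$ at radius $R_0$ in (B.1) and applying Young's inequality finishes the proof. ∎

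### B.2 An oscillatory integral

Let $B_0=\{z\in\mathbb C^n:|z|<1/4\}$ and $\Phi(z)=|Az|^2$. The derivative of $\Phi$ at $z$ is $y\mapsto\operatorname{Re}(v(z)^Ty)$, where $v(z)=2\sum_l(Az)_lv_l$. The map $v$ is onto $V$.

Put $V_0=V\cap iV$ if $V\ne iV$, and $V_0=\{0\}$ otherwise. This is a complex subspace properly contained in $V$. We can therefore fix a closed ball $Q\subset B_0$ and $\gamma>0$ such that $\operatorname{dist}(v(z),V_0)\ge2\gamma$ on $Q$.

**Lemma B.3.** *For smooth $h$ supported in $Q$, unit vectors $\theta$, $u\in\mathbb C$ and $L\ge1$,*
$$\Big|\int_{\theta^Tz=u}h\,e^{iL\Phi}\Big|\le CL^{-(d_A-2)/2}\|h\|_{C^{2n+1}}.$$

*Proof.* We may assume $d_A>2$. Let $\gamma'=\gamma/\max_Q|v|$.

Suppose first that $\operatorname{dist}(\theta,V_0)\le\gamma'$. The gradient of $\Phi$ along the hyperplane has norm $\operatorname{dist}(v(z),\mathbb C\theta)$, which is at least $2\gamma-|v(z)|\gamma'\ge\gamma$ on $Q$. Integrating by parts $n$ times gives the claim.

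For any $\theta$, the restriction of $A$ to $\{\theta^Ty=0\}$ has rank
$$d-\dim_{\mathbb R}(V\cap\mathbb C\theta).$$
This is always at least $d-2$, and it is at least $d-1$ unless $\theta\in V\cap iV$. On the compact set of unit vectors with $\operatorname{dist}(\theta,V_0)\ge\gamma'$, the restriction thus has $d_A-2$ singular values bounded below by a constant.

In suitable orthonormal coordinates on the hyperplane, $\Phi$ is $\sum_ls_l^2y_l^2$ plus an affine function, where the $s_l$ are the singular values. The Fourier transform of $e^{iLs^2y^2}$ has constant modulus $C(Ls^2)^{-1/2}$. Apply Parseval's identity in the $d_A-2$ distinguished coordinates, and integrate over the others. ∎

### B.3 Proof of Theorem 3.1(a) and (c)

For use in Appendix C, let $\mathcal S_m$ be the set of functions $\ell_0+\sum_{j=1}^ma_j\operatorname{sgn}\ell_j$ with complex-affine $\ell_j$. The following proposition contains parts (a) and (c); part (c) is trivial when $d_A=2$.

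**Proposition B.4.** *Let $L\ge L_0$ and $\|f-e_L\|_{L^2(B_0)}\le c$. If $f\in\mathcal N_m^{\operatorname{card}}\cup\mathcal S_m$, then $m\ge cL^{d_A}$. If $d_A\ge3$ and $f\in\mathcal R_m$, then $m\ge cL^{d_A-2}$.*

*Proof.* Fix a nonzero smooth function $\chi$ supported in $Q$.

**Step 1: ridge sums.** Let $f\in\mathcal R_m$ and $G_L=\chi e^{iL\Phi}$. The norm $\|G_L\|_2$ does not depend on $L$, and $\|\nabla G_L\|_2\le CL$. Since $\nabla\Phi\ne0$ on $Q$, integration by parts shows that the energy of $\widehat{G_L}$ in $|\xi|\le cL$ tends to zero. For large $L$ there is therefore a shell $S=\{L'\le|\xi|\le2L'\}$ with $L'\asymp L$ and
$$\|\widehat{G_L}\|_{L^2(S)}\ge4c_0,$$
where $c_0>0$ is independent of $L$.

If the constant in the hypothesis is small, then $\|G_L-\chi f\|_2\le c_0$ and $\|f\|_{L^2(B_0)}\le C$. Proposition B.2 gives $Cm$ tubes of a fixed radius $R$ outside which $\widehat{\chi f}$ has norm at most $c_0$ on $S$. Consequently
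$$4c_0^2\le Cm\,\sup_U\|\widehat{G_L}\|_{L^2(S\cap U)}^2,\tag{B.2}$$
where $U$ ranges over single $R$-tubes.

Write the points of a tube as $\lambda\theta+\xi'$ with $\xi'\perp\mathbb C\theta$ and $|\xi'|\le R$. Up to a constant, $\lambda\mapsto\widehat{G_L}(\lambda\theta+\xi')$ is the Fourier transform in $u$ of the integral in Lemma B.3, with $h=\chi e^{-i\operatorname{Re}(\xi'^Tz)}$. That integral vanishes for $|u|>1/4$. By Plancherel's theorem, the supremum in (B.2) is at most $CL^{-(d_A-2)}$. This proves the second assertion.

**Step 2: homogenization.** Let
$$B=\{(t,Z)\in\mathbb C\times\mathbb C^n:|t-1|<1/2,\ Z/t\in B_0\}.$$
For $\ell(z)=w^Tz+b$, put $\tilde\ell=bt+w^TZ$, so that $\ell(Z/t)=\tilde\ell/t$. Then
$$t|t|\operatorname{card}(\tilde\ell/t)=\tfrac12\tilde\ell\,|t|+\tfrac14\bar t\,\tilde\ell\operatorname{sgn}\tilde\ell+\tfrac14t\,|\tilde\ell|,$$
$$\frac t{|t|}\operatorname{sgn}(\tilde\ell/t)=\operatorname{sgn}\tilde\ell,\qquad\frac t{|t|}\cdot\frac{\tilde\ell}t=\tilde\ell\,|t|^{-1}.$$
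Take $\omega(t)=t|t|$ if $f\in\mathcal N_m^{\operatorname{card}}$, and $\omega(t)=t/|t|$ if $f\in\mathcal S_m$. In either case, $F=\omega(t)f(Z/t)$ agrees on $B$ with a member of $\mathcal R_{3m}$.

Fix a nonzero $\eta\in C_c^\infty(\{|t-1|<1/2\})$, and now set
$$G_L(t,Z)=\eta(t)\chi(Z/t)e^{iL\Phi(Z/t)}.$$
The phase again has no critical point on the support. The derivation of (B.2) therefore applies in $\mathbb C^{n+1}$, to $F$ with the cutoff $\eta(t)\chi(Z/t)/\omega(t)$.

**Step 3: the energy in one tube.** Substituting $Z=tz$ gives
$$\widehat{G_L}(b,w)=\int\chi(z)e^{iL\Phi(z)}\psi(b+w^Tz)\,dz,$$
where $\psi$ is a fixed Schwartz function, namely a multiple of the Fourier transform of $\eta(t)|t|^{2n}$.

Let $(b,w)\in S$. If $|b|\ge|w|$, then $|b+w^Tz|\ge cL$ on $Q$, and the integral decays faster than any power of $L$. Otherwise $|w|\ge cL$. Integrating first over the hyperplanes $w^Tz=\text{const}$ and using Lemma B.3 gives
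$$|\widehat{G_L}(b,w)|\le C|w|^{-2}\|\psi\|_1L^{-(d_A-2)/2}.$$
Thus $|\widehat{G_L}|^2\le CL^{-d_A-2}$ on $S$. An $R$-tube meets $S$ in volume at most $CL^2$. Inequality (B.2) now yields $m\ge cL^{d_A}$. ∎

## C Postponed proofs for the modReLU

The aim is to prove the following reduction.

**Proposition C.1.** *Suppose that $\|g\|_{C^2(\Omega_n)}\le1$, $f\in\mathcal N_m^\sigma$ and $\|f-g\|_{L^\infty(\Omega_n)}\le\delta$, where $0<\delta\le1$. Then some $f_0\in\mathcal S_m$ satisfies*
$$\|f-f_0\|_{L^\infty(B_0)}\le C_n\,m^{72}\sqrt\delta.$$

*Proof of Theorem 3.1(b), given Proposition C.1.* Let $\|f-e_L\|_\infty\le\delta=cL^{-2}m^{-144}$. Divide both functions by $CL^2\ge\|e_L\|_{C^2}$ and apply the proposition. This gives $f_0\in\mathcal S_m$ with
$$\|f_0-e_L\|_{L^\infty(B_0)}\le\delta+Cm^{72}L\sqrt\delta.$$
For small $c$, Proposition B.4 applies to $f_0$. ∎

### C.1 A derivative bound in one variable

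The next proof uses Wronskians of square roots, as in [7], and the relation between complex growth and Bernstein inequalities, as in [12].

**Lemma C.2.** *Let $F$ be a linear combination of $1$, $x$ and $m\ge1$ functions $\operatorname{sgn}(x-\alpha_j)$ of a real variable $x$, where $\alpha_j\in\mathbb C$ and $|\alpha_j|>1$. Then*
$$\max_{[-1/2,1/2]}|F''|\le Cm^{20}\max_{[-1,1]}|F|.$$

*Proof.* Normalize the last maximum to $1$. The function $\operatorname{sgn}(x-\alpha)$ extends holomorphically to the unit disc as a square root of $(x-\alpha)/(x-\bar\alpha)$. Choose a basis $y_1,\dots,y_r$ of the span from among the given functions. Let $W_l$ be the Wronskian of $y_1,\dots,y_l$, with $W_0=1$.

The quotient $W_l/(y_1\cdots y_l)$ is rational of degree at most $Cm^2$. Hence
$$v_l=W_l'/W_l-W_{l-1}'/W_{l-1}$$
is a sum of at most $Cm^2$ terms $\epsilon/(x-\beta)$ with $|\epsilon|\le1$. Put $F_0=F$ and $F_l=F_{l-1}'-v_lF_{l-1}$. The classical Wronskian factorization gives $F_l=W(y_1,\dots,y_l,F)/W_l$, so $F_r=0$. Thus $Y=(F_0,\dots,F_{r-1})$ solves a bidiagonal first-order system with entries $v_l$ and $1$.

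There are at most $Cm^3$ poles in total. Choose $R\in[3/4,7/8]$ such that the circle $|x|=R$ has distance at least $2\rho$ from them, where $\rho=cm^{-3}<1/8$. On the $\rho$-neighborhood of this circle, $|v_l|\le Cm^5$. In the maximum norm, Gronwall's inequality bounds $Y$ there by
$$T=\max\big(1,e^{Cm^5}|Y(R)|\big).$$

On the disc $|x-R|\le\rho$ we have $|F|\le T$, and $|F|\le1$ on its real diameter. The two-constants theorem gives $|F|\le T^{1-\vartheta}$ on the disc of half the radius, for an absolute $\vartheta>0$. Cauchy's estimate on $r$ nested discs now yields $|Y(R)|\le(Cm^5)^rT^{1-\vartheta}$. It follows that $T\le e^{Cm^5}$.

By the maximum principle, $|F|\le e^{Cm^5}$ for $|x|\le3/4$. A Taylor polynomial of degree at most $Cm^5$ therefore approximates $F$ within $1$ on $|x|\le2/3$. Apply Markov's inequality twice to this polynomial on $[-2/3,2/3]$, and Cauchy's estimate to the remainder. ∎

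### C.2 Proof of Proposition C.1

Constants in this proof depend only on $n$. Put $\eta=\sqrt\delta$. We may assume $\eta\le cm^{-71}$, since otherwise $f_0=0$ works. Neurons with $w_j=0$ contribute only a constant, and we omit them from the indexing.

Call $\{|\ell_j|=1\}$ the *kink* of neuron $j$. If the kink misses $B_0$, the neuron equals $0$ or $\ell_j-\operatorname{sgn}\ell_j$ on $B_0$, and can be included in $f_0$ as it is. The other neurons may have large coefficients that nearly cancel, so we treat them in groups. Put
$$p_j=\frac{|\ell_j|^2-1}{\min(1,|w_j|)},\qquad D(j,l)=\sup_{|z|\le1}\big|\min(1,|p_j(z)|)-\min(1,|p_l(z)|)\big|.$$
Let $\varepsilon=c_1m^{-8}$ and $\Delta=c_2m^{-17}$, where first $c_1$ and then $c_2$ are chosen small. Join $j$ and $l$ by an edge if $D(j,l)<\Delta$.

Let $J$ be a connected component containing a neuron, say neuron $1$, whose kink contains a point $z_0\in B_0$. There are at most $m$ components, so it suffices to show that
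$$\operatorname{dist}_{L^\infty(B_0)}\Big(\sum_{j\in J}a_j\sigma(\ell_j),\ \mathcal S_{|J|}\Big)\le Cm^{71}\eta.\tag{C.1}$$
Since $\sigma(e^{i\tau}u)=e^{i\tau}\sigma(u)$, we may change the phase of any $\ell_j$.

**Step 1: coordinates adapted to the kink.** Arrange $\ell_1(z_0)=1$. Put $\kappa=\min(1,|w_1|)$ and $\lambda=\min(1,1/|w_1|)$, so that $\max(\kappa,\lambda)=1$. For a suitable unitary $U$, the coordinates $\zeta=(\zeta_1,\zeta')$ defined by $z=z_0+U(\lambda\zeta_1,\zeta')$ give
$$\ell_1=1+\kappa\zeta_1,\qquad p_1=2\operatorname{Re}\zeta_1+\kappa|\zeta_1|^2.$$
The ball $|z|\le1$ contains $\{|\zeta|\le1/2\}$ and is contained in $\{|\zeta_1|\le2/\lambda,\ |\zeta'|\le2\}$. The kink contains the patch
$$\Gamma=\Big\{\Big(\frac{i\tau}{1-i\kappa\tau/2},\zeta'\Big):\tau\in\mathbb R,\ \tau^2+|\zeta'|^2\le\tfrac1{16}\Big\}.$$

A *Hermitian polynomial* is a real-valued linear combination of $1,\zeta_r,\bar\zeta_s,\zeta_r\bar\zeta_s$. Let $\|\cdot\|$ be the Euclidean norm of its coefficients. Let $X$ be the subspace on which the coefficient of $\zeta_1$ has real part zero.

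For every $\kappa\in[0,1]$, the Hermitian polynomials vanishing on $\Gamma$ are the multiples of $p_1$. For $\kappa>0$, this holds because $\Gamma$ contains an open piece of an irreducible quadric. For $\kappa=0$, such a polynomial is $\operatorname{Re}\zeta_1$ times an affine function, which must be constant because there are no terms $\zeta_r\zeta_s$. By compactness in $\kappa$, every Hermitian $P$ decomposes as
$$P=tp_1+P_X,\qquad t\in\mathbb R,\quad P_X\in X,\quad\|P_X\|\le C\max_\Gamma|P|.\tag{C.2}$$

Call $j$ *near* if $p_j=t_jq_j$ with $t_j\ne0$, $q_j\in p_1+X$ and $\|q_j-p_1\|\le\varepsilon$. By (C.2),
$$\max_\Gamma|p_j|\ge c\varepsilon\|p_j\|\qquad\text{if $j$ is not near.}\tag{C.3}$$

If $j\in J$, then $D(1,j)\le m\Delta$. Hence $|p_j|\le m\Delta$ on $\Gamma$, and $p_j=t_jp_1+\mathcal O(m\Delta)$ by (C.2). Comparing $|p_j|$ with $|p_1|$ at $\zeta=(1/8,0)$ shows that $|t_j|\ge1/2$. Therefore
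$$\|q_j-p_1\|\le Cm\Delta\qquad(j\in J).\tag{C.4}$$
In particular, all members of $J$ are near.

**Step 2: recovering a near neuron from its kink.** Let $j$ be near, and write $|\ell_j|^2-1=sq_j$. Let $\alpha+2\operatorname{Re}(\beta^T\zeta)$ be the affine part of $q_j$. Since $\beta\ne0$, the value $b$ of $\ell_j$ at $\zeta=0$ is nonzero, and we arrange $b>0$. Comparing coefficients, with $\gamma=s/b^2$, gives
$$q_j=\alpha+2\operatorname{Re}(\beta^T\zeta)+\gamma|\beta^T\zeta|^2,\qquad\ell_j=b(1+\gamma\beta^T\zeta),\qquad b=(1-\alpha\gamma)^{-1/2}.$$
Here $\gamma$ is the coefficient of $|\zeta_1|^2$ in $q_j$ divided by $|\beta_1|^2$.

These formulas define $s(q)$ and the coefficients of $\ell(q,\cdot)$ as smooth functions on the whole ball $\|q-p_1\|\le\varepsilon$, with uniformly bounded derivatives. Moreover,
$$|t_j|=\max\Big(|s|,\frac{b\lambda}{|(\beta_1,\lambda\beta')|}\Big)$$
is a uniformly Lipschitz function of $q_j$, equal to $1$ at $p_1$. We deduce that
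$$D(j,l)\le C\|q_j-q_l\|\qquad(j,l\text{ near}).\tag{C.5}$$
Indeed, the required estimate is immediate where $|\zeta_1|\le4$. Points with $|\zeta_1|>4$ occur only if $\kappa=1$, and there $|p_j|,|p_l|\ge1$.

Define
$$M(q,\zeta)=\frac{\operatorname{sgn}\ell(q,\zeta)}{1+|\ell(q,\zeta)|},\qquad\psi(q,\zeta)=q(\zeta)_+M(q,\zeta).$$
If $s(q_j)>0$, then $\sigma(\ell_j)=s(q_j)\psi(q_j,\cdot)$. If $s(q_j)<0$, then $\sigma(\ell_j)=\ell_j-\operatorname{sgn}\ell_j-s(q_j)\psi(q_j,\cdot)$. With $a_j'=|s(q_j)|a_j$, we obtain
$$\sum_{j\in J}a_j\sigma(\ell_j)=f_J+\Psi,\qquad f_J\in\mathcal S_{|J|},\qquad\Psi=\sum_{j\in J}a_j'\psi(q_j,\cdot).$$
We measure the coefficients of $\Psi$ in a way that respects cancellation:
$$W=\sup\Big\{\Big|\sum_{j\in J}a_j'h(q_j)\Big|:\ |h|\le1,\ \operatorname{Lip}(h)\le1/\eta\Big\}<\infty,$$
where $h$ ranges over complex functions on $\{q_j:j\in J\}$.

**Step 3: it suffices to bound $W$.** If $\lambda=1$, then $|\zeta|\le1/2$ and $|\ell(q,\zeta)|\ge1/4$ on $B_0$. Thus $\psi$ is uniformly bounded and uniformly Lipschitz in $q$, and $|\Psi|\le CW$ on $B_0$.

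If $\lambda<1$, then $\kappa=1$ and $s$ is close to $1$. With $\pi(u)=u/\max(1,|u|)$, we have
$$\psi(q_j,\cdot)=\frac{\ell_j}{s(q_j)}-\frac{\pi(\ell_j)}{s(q_j)}.$$
On $B_0$ we have $|\partial_q\ell|\le C(1+|\ell|)$, while the derivative of $\pi$ at $u$ has norm at most $1/\max(1,|u|)$. The second term is therefore uniformly bounded and uniformly Lipschitz in $q$.

In both cases, $\Psi$ is within $CW$ of a complex-affine function on $B_0$. Hence (C.1) will follow from $W\le Cm^{71}\eta$.

**Step 4: a segment that separates the kinks.** We use the following consequence of [2]. If $P\neq0$ is a real polynomial of degree at most four on a ball in $\mathbb R^N$, the set where $|P|\le t\max|P|$ has relative volume at most $C_Nt^{1/4}$.

A Hermitian polynomial on $\Gamma$, multiplied by $1+\kappa^2\tau^2/4$, has degree at most four in $(\tau,\zeta')$. Apply the volume bound to the at most $2m^2$ polynomials $p_j$ with $j$ not near and $q_j-q_l$ with $j,l$ near. Together with (C.2) and (C.3), this gives a point $y\in\Gamma$ such that, respectively,
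$$|p_j(y)|\ge cm^{-8}\varepsilon\|p_j\|,\qquad|(q_j-q_l)(y)|\ge cm^{-8}\|q_j-q_l\|.\tag{C.6}$$
The constant here does not depend on $c_1$ or $c_2$.

Restrict all functions to the segment
$$\zeta(x)=y+x(1+\kappa y_1,0,\dots,0),\qquad x\in I=[-1/4,1/4].$$
There $p_1=2x+\kappa x^2$. Every $q$ with $\|q-p_1\|\le\varepsilon$ has derivative in $[1,3]$ on $I$. It has a unique zero $x(q)$, which is uniformly Lipschitz in $q$. Put $x_j=x(q_j)$. For near $j,l$,
$$3|x_j-x_l|\ge|(q_l-q_j)(\zeta(x_j))|\ge(cm^{-8}-C\varepsilon)\|q_j-q_l\|.$$
For small $c_1$, this gives
$$|x_j-x_l|\ge cm^{-8}\|q_j-q_l\|.\tag{C.7}$$

Now let $j\in J$ and $l\notin J$. If $l$ is near, then (C.5) and (C.7) give $|x_j-x_l|\ge cm^{-8}\Delta$. If $l$ is not near, (C.6) shows that $p_l(\zeta(x))$ has constant sign on the complex disc $|x|\le cm^{-8}\varepsilon$. For small $c_2$, (C.4) places $x_j$ in the disc of half this radius. Also, every near $\ell_l$ has modulus at least $1/2$ on the complex disc $|x|\le1/4$.

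Put $r_0=cm^{-25}$ and $F=f-\Psi$. We have shown that on each interval $|x-x_j|\le r_0$, $j\in J$, the function $F$ is an affine function plus at most $m$ multiples of functions $\operatorname{sgn}\ell_l$. None of the $\ell_l$ that occur has a zero in the corresponding complex disc.

On $I$, the function $\psi$ is uniformly bounded and uniformly Lipschitz in $q$, so $|F|\le2+CW$. After rescaling, Lemma C.2 gives
$$|F''(x)|\le Cm^{70}(1+W)\qquad(|x-x_j|\le r_0/2,\ j\in J).\tag{C.8}$$

**Step 5: testing the jumps of the derivative.** The derivative of $\psi(q,\zeta(x))$ jumps at $x(q)$ by a number $\Theta(q)$. This number is uniformly Lipschitz in $q$, and $c\le|\Theta(q)|\le C$.

Take $h$ as in the definition of $W$. Define a continuous, piecewise linear function $H$ by $H(x_j)=h(q_j)/\Theta(q_j)$ for $j\in J$. Interpolate linearly across gaps of length at most $2\eta$. In longer gaps, and at both ends, let $H$ fall to zero over a distance $\eta$. By (C.7), $H$ is well defined and has Lipschitz constant at most $Cm^8/\eta$.

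The function $H$ has at most $3m$ knots and is supported in the intervals of (C.8). Its distributional second derivative $\nu$ is a measure, and
$$\|H\|_\infty\le C,\qquad\|H\|_1\le Cm\eta,\qquad\|\nu\|\le Cm^9/\eta.$$
Two integrations by parts give
$$\int\psi(q_j,\zeta(x))\,d\nu(x)=h(q_j)+e(q_j),\qquad e(q)=\int_{x(q)}^{1/4}H\,\partial_x^2(qM)\,dx.$$
Here $|e|\le Cm\eta$ and $\operatorname{Lip}(e)\le C$. The definition of $W$ therefore gives $|\sum_ja_j'e(q_j)|\le Cm\eta W$.

On the other hand, $\Psi=(f-g)+g-F$. The segment has speed $\lambda\le1$ in the original coordinates, so $|g''|\le C$ along it. By (C.8) and $\delta=\eta^2$,
$$\Big|\int\Psi\,d\nu\Big|\le\delta\|\nu\|+\int|H|\big(|g''|+|F''|\big)\,dx\le Cm^{71}\eta(1+W).$$
Taking the supremum over $h$ yields $W\le Cm^{71}\eta(1+W)$. Since $W$ is finite and $m^{71}\eta$ is small, we conclude that $W\le Cm^{71}\eta$. This proves (C.1) and the proposition. ∎
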